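# How Delay and Bandit Feedback Combine: Exact Laws for Adversarial Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For adversarial bandits with $k$ arms, $n$ rounds and total delay $D$, the regret bound of Zimmert and Seldin (2020) is a sum of terms of order $\sqrt{kn}$ and $\sqrt{D\log k}$, while the matching lower bound is their maximum. We ask how the two costs really combine. For long horizons and many arms, we find the exact leading term of the minimax pseudo-regret against adaptive losses, and it depends on when the delays occur. If the adversary places the delays, the value is $\sqrt{kn}+\sqrt{D\log k}$, with both constants equal to one. If the delays are uniform, it is an explicit function lying strictly between the Euclidean norm and the sum of the two costs. If the delays come early, there is a phase transition: a total delay of up to $kn/(4\log k)$ is free. For oblivious losses we prove two-sided bounds, which show the same contrast between arbitrary and uniform delays.

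## 1 Introduction

A bandit learner with delayed feedback has two handicaps. It sees the loss of only one arm, and it sees that loss late. The first handicap alone costs order $\sqrt{kn}$. The second alone costs order $\sqrt{D\log k}$, where $D$ is the sum of the delays.

Cesa-Bianchi et al. (2016) showed that for uniform delays the maximum of the two is a lower bound, and nearly matched it. Thune et al. (2019) and Bistritz et al. (2019) treated variable delays. Zimmert and Seldin (2020) added the Tsallis regularizer, which suits the first handicap, to the entropy regularizer, which suits the second. They obtained $4\sqrt{kn}+\sqrt{8D\log k}$ without knowing $n$ or $D$. Later work gave data-dependent bounds (György and Joulani, 2021), as well as stochastic guarantees and a lower bound for skipping (Masoudian et al., 2022).

All these results hold up to constant factors, so they cannot tell a sum from a maximum. This leaves a basic question open. *If the learner already pays for delay, how much extra does it pay for bandit feedback?* Each handicap has been studied separately at finer precision. Without delay, the regret is at most $\sqrt{2kn}$ (Lattimore and Szepesvári, 2019; Zimmert and Lattimore, 2019). With full information and uniform delay, the exact constant is classical (Cesa-Bianchi et al., 1997; Weinberger and Ordentlich, 2002). We know of no result on their interaction at this precision.

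**Table 1.** Leading terms proved here, with $a=\sqrt{kn}$. The earlier bounds are $\Omega(\max\{a,b\})$ and $O(a+b)$.

| Delays | Delay cost $b$ | Adaptive losses (exact) | Oblivious losses |
|---|---|---|---|
| Arbitrary | $\sqrt{D\log k}$ | $a+b$ | between $b+a/13$ and $b+a$ |
| Uniform | $\sqrt{D\log(k)/2}$ | $\Gamma(a,b)$, see (1) | between $\sqrt{b^2+a^2/8}$ and $\Gamma(a,b)$ |
| Early | $\sqrt{D\log k}$ | $a$ if $b\le a/2$, otherwise $b+a^2/(4b)$ | at most the adaptive value |

Our contributions are as follows.

1. We prove the three exact laws in Table 1, each attained by an explicit Follow the Regularized Leader (FTRL) algorithm. At $a=b$ they give $2a$, about $1.6a$, and $1.25a$.
2. For oblivious losses, we show that the extra cost of bandit feedback stays of order $a$ under arbitrary delays, however large the ratio $b/a$ is. Under uniform delays it decays like $a^2/b$, up to a factor $\log(b/a)$.

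The results are asymptotic: $n\to\infty$ and then $k\to\infty$, as in the classical result for experts. The learner knows $n$ and the delay budget.

We build on several known ideas. Bounding regret by super- and subsolutions of a differential equation is standard for experts (e.g., Kobzar et al., 2020). Concave potentials of the posterior appear in Russo and Van Roy (2016), and the equation $\varphi\varphi''=-1$ appears in the work of Mertens and Zamir (1976) on repeated games. Centered estimators follow Zimmert and Lattimore (2019), and root-logarithmic regularizers were used by Negrea et al. (2021).

Section 2 fixes the setting and Section 3 gives the algorithm. Section 4 states the theorems, Section 5 proves them, and Section 6 lists what remains open. The supporting lemmas are proved in Section 7.

## 2 Problem setting

In round $t\in[n]$ the adversary selects $\ell_t\in[0,1]^k$ and the learner draws an arm $A_t$. The pair $(t,\ell_{t,A_t})$ reaches the learner at the end of round $t+d_t$. The delays are fixed before the game. An *oblivious* adversary also fixes the losses in advance. An *adaptive* one may randomize and use $A_1,\dots,A_{t-1}$. We measure
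$$\mathfrak R_n=\max_i\ \mathbb E\sum_{t=1}^n(\ell_{t,A_t}-\ell_{t,i}),$$
which is the usual expected regret when the losses are oblivious.

Let $d$ be a positive integer, $D=dn$ and $W=n^{1/100}$. We consider four classes of delay sequences.

- $\mathcal A$ (arbitrary): $\sum_t d_t\le D$ and $\max_t d_t\le W$.
- $\mathcal E$ (early): sequences in $\mathcal A$ with $d_t=0$ for $t>n/k$.
- $\mathcal L$ (late): sequences in $\mathcal A$ with $d_t=0$ for $t\le n-n/k$.
- $\mathcal U$ (uniform): $d_t=d$ for all $t$.

The learner knows $n$, $k$, $d$ and the class. We write $\mathfrak R^*(\cdot)$ and $\mathfrak R^*_{\rm obl}(\cdot)$ for the minimax values over a class against adaptive and oblivious losses. Clearly $\mathfrak R^*_{\rm obl}\le\mathfrak R^*$. Each of our lower bounds uses a single delay sequence, which the learner may know.

**The regime.** Put $K=\log k$ and $a=\sqrt{kn}$. Put $b=\sqrt{DK/2}$ for $\mathcal U$, and $b=\sqrt{DK}$ for the other classes. These are the classical full-information values for uniform delays and for equal batches with total delay $D$. We let $n\to\infty$ and then $k\to\infty$, with $d=d(k)$ chosen so that
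$$b/a\to\beta\in(0,\infty).$$
Thus $d=\Theta(k/K)$. This is the regime in which $a+b$ and $\max\{a,b\}$ differ.

**Notation.** The symbols $o_n,O_n$ refer to $n\to\infty$ with everything else fixed. The plain symbols $o,O$ refer to the iterated limit, with $\beta$ and an accuracy parameter $\epsilon=1/M$, $M\in\mathbb N$, fixed. Set
$$c=\frac{2b}{\sqrt n}=\Theta(\sqrt k),\qquad \bar m=\frac{c^2}{2K},\qquad r(\tau)=\sqrt{1+\epsilon-\tau}.$$
Then $\bar m=d$ for $\mathcal U$ and $\bar m=2d$ otherwise. We work with gains $g_t=\mathbf 1-2\ell_t\in[-1,1]^k$, in which the regret is doubled. The number of outstanding observations is $\mathfrak d_t=|\{s<t:s+d_s\ge t\}|$, and $\sum_t\mathfrak d_t\le D$.

## 3 Algorithm

The algorithm takes a concave regularizer $f(\tau,\cdot)$, a clock $\tau_t\in[0,1]$, and weights $\omega_{t,s}$. The weights equal one whenever round $s$ is outstanding at time $t$.

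> **Algorithm 1.** In round $t$:
> 1. Set $Z_t=\sum_{s<t}(1-\omega_{t,s})\hat g_s$, where $\hat g_s=\mathbf e_{A_s}\,g_{s,A_s}/p_{s,A_s}$.
> 2. Let $x_t$ maximize $\langle x,Z_t\rangle+\sqrt n\sum_i f(\tau_t,x_i)$ over the simplex.
> 3. Draw $A_t\sim p_t=(1-k\gamma)x_t+\gamma\mathbf 1$, where $\gamma=n^{-2/3}$.

Unless stated otherwise, $\tau_t=(t-1)/n$ and $\omega_{t,s}=\mathbb I\{s+d_s\ge t\}$.

### 3.1 Intuition behind the regularizer

An arm played with probability $x$ contributes variance $1/x$ through its estimator. A uniform delay $d$ acts like a further variance $d$. A regularizer $r(\tau)\varphi(x)$, which weakens over time, pays for both if $\varphi|\varphi''|\ge 1/x+d$.

For $x\gg1/d$ the second term dominates, and the solution has slope about $c$ at the lower end of that range. For $x$ of order $1/k$ the first term dominates. So we need the solution of $\varphi\varphi''=-1/x$ that vanishes at zero and has slope $c$ at infinity. The Tsallis function $2\sqrt x$ solves the same equation, but with slope zero at infinity.

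**Definition 1.** For $a,b>0$, let $\Gamma(a,b)$ be the unique $\Gamma>a$ such that
$$b=\Gamma\exp\left(-\int_{\Gamma/a}^\infty\Big(\frac1{\sqrt{w^2-1-2\log w}}-\frac1w\Big)\,dw\right).\tag{1}$$

**Lemma 1.** *The function $\Gamma$ is well defined, smooth and homogeneous of degree one. Moreover:*

1. $\sqrt{a^2+b^2}<\Gamma(a,b)<a+b$.
2. *The function $\varphi(x)=\Gamma(2\sqrt x,cx)$ satisfies $\varphi\varphi''=-1/x$ on $(0,\infty)$.*
3. *As $\beta\to\infty$, $\Gamma(1,\beta)-\beta\sim\log(\beta)/(2\beta)$. As $\beta\to0$, $\Gamma(1,\beta)-1\sim C\beta^{\sqrt2}$ for a constant $C>0$.*

With $\lambda=\log(e/x)$, define
$$\varphi_0(x)=2\sqrt x,\qquad \varphi_1(x)=\Gamma(2\sqrt x,cx)-cx,\qquad \varphi_2(x)=cx\sqrt{\lambda/K}.$$
These functions are concave and increasing on $[0,1]$. We have $0\le\varphi_1\le\varphi_0$, $|\varphi_1''|\le|\varphi_0''|$, and
$$\varphi_0|\varphi_0''|=(\varphi_1+cx)|\varphi_1''|=\frac1x,\qquad \varphi_2|\varphi_2''|=\bar m\Big(1+\frac1{2\lambda}\Big).\tag{2}$$
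We will also use
$$\varphi_2(x)\ge(1-o(1))\,cx\quad\text{for }x\le K^2/k.\tag{3}$$

### 3.2 Tuning

**Arbitrary delays.** We use the hybrid regularizer of Zimmert and Seldin, but let its Tsallis part weaken over time:
$$f(\tau,x)=r(\tau)\varphi_0(x)+\sqrt{d/K}\;x\log(1/x).$$

**Uniform delays.** We take $f=r(\tau)\varphi$ with
$$\varphi=(1+2\epsilon)(\varphi_1+\varphi_2)+\epsilon\sqrt x.$$
The default weights would give $2d$ in place of $d$ in our analysis, so we change them.

Round $d$ up to a multiple $d'$ of $M$. Cut time into blocks of $d'/M$ rounds and color the blocks cyclically with $M+1$ colors. Group them into epochs of $L=(M+1)d'$ rounds. For $s<t$ set
$$\omega_{t,s}=\begin{cases}-M&\text{same epoch and color, different blocks},\\ 1&\text{same epoch otherwise},\\ \mathbb I\{t-s\le d'\}&\text{different epochs}.\end{cases}$$
Distinct blocks of one color are more than $d'$ rounds apart, so outstanding rounds do have weight one. This rule is a local version of the interleaving of Weinberger and Ordentlich (2002), with the data pooled after each epoch.

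**Early delays.** Let $T(C,x)=\max_{0\le y\le x}(2\sqrt y-Cy)$. Let $\tilde T(C,x)$ be the average of $T(C,sx)$ over a fixed smooth bump density for $s\in[1,1+\epsilon]$. Since $T(C,x)=T(1,C^2x)/C$, this average is smooth for $C,x>0$. It is concave in $x$, and
$$T\le\tilde T\le(1+\epsilon)T,\qquad 0\le-\partial_C\tilde T\le\min\{(1+\epsilon)x,\,C^{-2}\}.\tag{4}$$
Before round $\lceil 2n/k\rceil$ we let the clock measure the delay spent so far:
$$\tau_t=\frac1D\sum_{s<t}\mathfrak d_s,\qquad f(\tau,x)=\tilde T(c\,r(\tau),x)+(1+2\epsilon)r(\tau)\varphi_2(x)+\epsilon\sqrt x.$$
From that round on we use the default clock and $f=r(\tau)\varphi_0$, keeping all past estimates.

## 4 Main results

### 4.1 Three exact laws

**Theorem 1 (arbitrary delays).** *Both $\mathfrak R^*(\mathcal A)$ and $\mathfrak R^*(\mathcal L)$ equal*
$$(1+o(1))\big(\sqrt{kn}+\sqrt{D\log k}\big).$$

**Theorem 2 (uniform delays).**
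$$\mathfrak R^*(\mathcal U)=(1+o(1))\;\Gamma\Big(\sqrt{kn},\ \sqrt{dn\log(k)/2}\Big).$$

By Lemma 1, a small uniform delay increases the regret by a fraction of order $(d\log(k)/k)^{1/\sqrt2}$. A sum would give the exponent $1/2$, and a Euclidean norm would give the exponent $1$.

**Theorem 3 (early delays).**
$$\mathfrak R^*(\mathcal E)=(1+o(1))\max_{0\le\pi\le1}\big(\pi b+\sqrt{1-\pi}\,a\big).$$
*The maximum equals $a$ if $b\le a/2$, and $b+a^2/(4b)$ otherwise.*

### 4.2 Oblivious losses

**Theorem 4.** *Up to factors $1+o(1)$, and with $b$ as defined for each class,*
$$b+\frac a{13}\le\mathfrak R^*_{\rm obl}(\mathcal A)\le b+a,\qquad \sqrt{b^2+\frac{a^2}8}\le\mathfrak R^*_{\rm obl}(\mathcal U)\le\Gamma(a,b).$$

In the model of Zimmert and Seldin, therefore, the sum has the right form for arbitrary delays. For uniform delays and large $\beta$, the excess over $b$ is only between order $a^2/b$ and order $(a^2/b)\log\beta$.

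### 4.3 Intuition behind the role of timing

The adversary has two ways to hide a good arm. While its posterior probability is of order $1/k$, the arm is hidden because it is rarely pulled. Later it is hidden because losses that are constant on blocks yield only one sample per block. The first way uses up almost none of the $\log k$ nats of uncertainty that the second way needs.

If the delays come last, the adversary suspends the advantage of any arm that becomes conspicuous and resumes it when the delays begin. It collects both costs in full. If the delays are uniform, the two ways compete for time, and $\Gamma$ is the value of that trade-off. If the delays come first, they come in the wrong order, and the adversary has to split its prior between the two ways.

## 5 Analysis

### 5.1 Upper bounds

Call $f:[0,1]^2\to[0,\infty)$ *regular* if it is continuous, smooth for $x>0$, and satisfies three conditions:

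- $-x^{3/2}f_{xx}$ lies between two positive constants;
- $\sqrt x f_{\tau x}$ and $f_{\tau\tau}$ are bounded;
- $\log(-f_{xx})$ is Lipschitz in $(\tau,\log x)$.

The constants may depend on $k,d,\epsilon$. All the regularizers in Section 3.2 are regular. Define $S_t=\sum_{s<t}\hat g_s$ and
$$\Psi_t=\max_x\Big\{\langle x,S_t\rangle+\sqrt n\sum_if(\tau_t,x_i)\Big\},\qquad h_{t,i}=\frac{-1}{f_{xx}(\tau_t,x_{t,i})},\qquad H_t=\operatorname{diag}(h_t)-\frac{h_th_t^\top}{\|h_t\|_1}.$$
Since $0\preceq H_t\preceq\operatorname{diag}(h_t)$, we have $|g_t^\top H_tg_s|\le\|h_t\|_1$. Let $C_f=\sup\,(-x^{3/2}f_{xx})^{-1}$.

**Lemma 2.** *Suppose Algorithm 1 uses one regular $f$ in rounds $t_0\le t<t_1$. Suppose the clock and weights are deterministic, $\tau_{t+1}-\tau_t=O_n(W/n)$, $\omega_{t,s}=O_n(1)$, and $\omega_{t,s}=0$ for $s<\max\{t_0,t-W\}$. Then $h_{s,i}/h_{t,i}=1+o_n(1)$ uniformly over such rounds with $|t-s|\le W$. Against any adaptive adversary,*
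$$\mathbb E\Big[\Psi_{t_1}-\Psi_{t_0}-\sum_tg_{t,A_t}\Big]\le\frac1{\sqrt n}\,\mathbb E\sum_t\big(\mathsf A_t+\mathsf B_t+\mathsf C_t+3C_f\|\omega_{t,\cdot}\|_2\big)+o_n(\sqrt n),$$
*where*
$$\mathsf A_t=n(\tau_{t+1}-\tau_t)\sum_if_\tau(\tau_t,x_{t,i}),\qquad \mathsf B_t=\sum_i\frac{h_{t,i}}{2x_{t,i}},\qquad \mathsf C_t=\sum_{s<t}\omega_{t,s}\,g_t^\top H_tg_s.$$

**Lemma 3.** *Under the tuning for uniform delays, $\sum_t\mathsf C_t\le\frac12(1+3\epsilon)d'\sum_t\|h_t\|_1+o_n(n)$.*

The estimators are unbiased and $\Psi_{n+1}\ge\max_iS_{n+1,i}$. Hence
$$2\mathfrak R_n\le\mathbb E\Big[\Psi_{n+1}-\sum_tg_{t,A_t}\Big],\qquad\text{and}\qquad \Psi_1=\sqrt n\,kf(0,1/k).$$
In every tuning, $C_f\le4\epsilon^{-3/2}$ and $\sum_t\|\omega_{t,\cdot}\|_2^2=O(dn)$. By Cauchy–Schwarz, the term with $C_f$ contributes $O(\sqrt{dn})=o(a)$. It remains to control $\mathsf A_t,\mathsf B_t,\mathsf C_t$. In each proof below we let $\epsilon\to0$ at the end.

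**Proof of the upper bound in Theorem 1.** The Tsallis part gives $h\le2x^{3/2}/r$, and $f_\tau=-\sqrt x/r$. So $\mathsf A_t+\mathsf B_t\le0$. The entropy part gives $\|h_t\|_1\le\sqrt{K/d}$, so $n^{-1/2}\sum_t\mathsf C_t\le b$. Finally, $\Psi_1=2\sqrt{1+\epsilon}\,a+b$. Therefore $\mathfrak R_n\le\sqrt{1+\epsilon}\,a+b+o(a)$. ∎

**Proof of the upper bound in Theorem 2.** By (2),
$$(\varphi_1+\varphi_2)(|\varphi_1''|+|\varphi_2''|)\ge\frac1x\cdot\frac{\varphi_1+\varphi_2}{\varphi_1+cx}+d\ge(1-o(1))\Big(\frac1x+d\Big).$$
The last step uses (3) when $x\le K^2/k$, and $1/x=o(d)$ otherwise. So for large $k$ we have $\varphi|\varphi''|\ge1/x+(1+3\epsilon)d'$ on $(0,1]$.

Since $f_\tau=-\varphi/(2r)$ and $h=1/(r|\varphi''|)$, Lemma 3 gives $\sum_t(\mathsf A_t+\mathsf B_t+\mathsf C_t)\le o_n(n)$. Thus $2\mathfrak R_n\le\Psi_1+o(a)$. The claim follows from
$$\sqrt n\,k(\varphi_1+\varphi_2)(1/k)=2\Gamma(a,b)+o(a).\qquad∎$$

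**Proof of the upper bound in Theorem 3.** In the first stage,
$$\mathsf A_t+\mathsf C_t\le\frac{\mathfrak d_t}d\sum_i\big(f_\tau(\tau_t,x_{t,i})+d\,h_{t,i}\big).$$
By (4) and $r^2\ge\epsilon$,
$$2r(f_\tau+d\,h)\le\min\Big\{(1+\epsilon)cx,\ \frac1{\epsilon c}\Big\}-(1+2\epsilon)\varphi_2+2rd\,h.$$
The right side is negative for large $k$:

- If $x\le\sqrt K/k$, use (3) and $d\,h\le4dx^{3/2}/\epsilon=o(cx)$.
- If $x>\sqrt K/k$, then $2rd\,h\le2d/|\varphi_2''|\le\varphi_2$ by (2). Also $\varphi_2(x)\ge\varphi_2(\sqrt K/k)=\Theta(\sqrt{K/k})$, so $1/(\epsilon c)=o(\varphi_2)$.

Moreover $\mathsf B_t\le2\sqrt k/\epsilon$, and the stage has at most $2n/k$ rounds. So the first stage contributes at most $o(a)$.

The new regularizer is at most $(2+\epsilon)\sqrt x$. The old one is at least $(2+\epsilon)\sqrt x-o(\sqrt k)\,x$. For $x\le\sqrt K/k$ this follows from (3) and $T(C,x)\ge2\sqrt x-Cx$. For larger $x$ it follows from $\sqrt x=o(\sqrt k)\,x$. So the switch raises the potential by at most $o(a)$.

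In the second stage $\mathsf A_t+\mathsf B_t=0$ and all weights vanish. Hence $2\mathfrak R_n\le\Psi_1+o(a)$. The claim follows from (4) and
$$\sqrt n\,k\big(T(c,1/k)+\varphi_2(1/k)\big)=2\max_{0\le y\le1}\big(\sqrt y\,a+(1-y)b\big)+o(a).\qquad∎$$

### 5.2 Lower bounds for adaptive losses

The adversary draws a hidden arm $I$ from a prior with full support. It suffices to bound the expected regret against $I$ from below.

A *stage* is a time interval $(\tau'n,\tau''n]$ cut into blocks of $m$ rounds, such that no feedback from a block is usable within that block. Leftover rounds receive zero gains. Uniform delays allow $m=d+1$. A *batch*, whose feedback all arrives at its end, is such a block and has total delay $m(m-1)/2$. Let $q$ be the posterior of $I$ given the actions and the learner's gains in all completed blocks.

**Lemma 4.** *Let $f_1,\dots,f_k\in C^2([\tau',\tau'']\times[0,1])$ be concave in $x$ and vanish at $x=0$. Put*
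$$\rho_i=(-\partial_\tau f_i)^+,\qquad v_i=-\partial_{xx}f_i,\qquad \Lambda=\sup_{i,\tau,x}xv_i,\qquad \kappa(x)=\max\{1/x,m\}.$$
*Suppose that*
$$2\rho_i(v_i+\Lambda)\le(1-2x)\kappa(x)\quad\text{wherever }\rho_i>0.\tag{5}$$
*Let $U=\sqrt n\sum_if_i(\tau,q_i)$. Against any learner, an adaptive adversary can ensure that during the stage*
$$\mathbb E\sum_t(g_{t,I}-g_{t,A_t})\ge\mathbb E[U_{\rm start}-U_{\rm end}]-o_n(\sqrt n).$$

We apply this to truncated versions of the functions $\varphi_j$.

**Lemma 5.** *For large $k$ there are concave $\chi_0,\chi_1,\chi_2\in C^2[0,1]$ with $\chi_j(0)=0$, $\chi_j\le\varphi_j$, $|\chi_j''|\le|\varphi_j''|$ and $x|\chi_j''|=O(\sqrt{Kk})$, such that:*

1. *For $j\in\{0,1\}$, $\chi_j\le0$ and $\chi_j''=0$ on $[K^2/k,1]$. Also $\chi_j(x)=\varphi_j(x)-o(k^{-1/2})$ for $x=\Theta(1/k)$.*
2. *$\chi_2\le0$ on $[K^{-3},1]$, and $\chi_2\le cx$ everywhere. On $[0,K^2/k]$ it is linear with slope $(1-o(1))c$.*

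Together with (2), Lemma 5 gives
$$\chi_0|\chi_0''|\le\frac1x,\qquad(\chi_1+\chi_2)|\chi_1''|\le\frac1x,\qquad\chi_2|\chi_2''|\le(1+o(1))\bar m.\tag{6}$$
In all our applications $\Lambda=O(\sqrt{Kk})$. For $j\in\{0,1\}$ we have $x\chi_j^+\le2(K^2/k)^{3/2}$, and we have $\chi_2^+\le cK^{-3}$. Therefore
$$\chi_0^+\Lambda=o(1/x),\qquad\chi_1^+\Lambda=o(1/x),\qquad\chi_2^+\Lambda=o(\bar m).\tag{7}$$
Also, $\rho_i>0$ will imply $x\le K^{-3}$, so $1-2x=1-o(1)$. A prefactor $1-\epsilon$ in $f_i$ absorbs all these $o(\cdot)$ terms.

To bound the potential left over at the end of a stage, we use
$$\sum_i\chi_j^+(q_i)\le2\sqrt k\quad(j=0,1),\qquad\sum_i\chi_2^+(q_i)\le c.\tag{8}$$

**Proof of the lower bound in Theorem 2.** Take a uniform prior and one stage $[0,1]$, with $m=d+1$ and
$$f_i=(1-\epsilon)\,r(\tau)(\chi_1+\chi_2).$$
Below $K^2/k$ we have $\chi_2''=0$. Above it we have $\chi_1''=0$ and $\chi_1\le0$. So (6) and (7) imply (5) for large $k$.

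By Lemma 5, $U_{\rm start}\ge2(1-\epsilon)\Gamma(a,b)-o(a)$. By (8), $U_{\rm end}\le2\sqrt\epsilon\,(a+b)$. Apply Lemma 4 and let $\epsilon\to0$. ∎

**Proof of the lower bound in Theorem 1.** Use no delay on $[0,1-1/k]$, and batches of length $2dk=k\bar m$ afterwards. This sequence lies in $\mathcal L\subset\mathcal A$. Take a uniform prior and
$$f_i=(1-\epsilon)\cdot\begin{cases}r(\tau)\chi_0+r(0)\chi_2&\text{in the first stage, with }m=1,\\ r(k\tau-k+1)\chi_2&\text{in the second stage, with }m=k\bar m.\end{cases}$$
In the first stage, $\rho_i>0$ only below $K^2/k$, where $\chi_2''=0$. In the second stage, the faster clock multiplies $\rho_i$ by $k$, which matches the block length. So (6) and (7) give (5) in both stages.

When we add the two bounds from Lemma 4, the $\chi_2$ terms at the common boundary cancel. The initial potential is at least $2(1-\epsilon)(a+b)-o(a)$. By (8), the remaining terms subtract at most $2\sqrt{\epsilon+1/k}\,(a+b)$. Let $\epsilon\to0$. ∎

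**Proof of the lower bound in Theorem 3.** Use batches of length $k\bar m$ on $[0,1/k]$, and no delay afterwards. Fix $\pi\in(0,1)$ and a set $Q$ of $\lceil k/K\rceil$ arms. Spread prior mass $\pi$ evenly on $Q$ and mass $1-\pi$ evenly on the other arms. Let $f_i/(1-\epsilon)$ be as follows.

| | First stage, $m=k\bar m$ | Second stage, $m=1$ |
|---|---|---|
| $i\in Q$ | $r(k\tau)\chi_2$ | $0$ |
| $i\notin Q$ | $r(1/k)\chi_0$ | $r(\tau)\chi_0$ |

Again (6) and (7) give (5), and this time the $\chi_0$ terms cancel at the boundary. Arms in $Q$ start in the linear range of $\chi_2$. So the initial potential is at least $2(1-\epsilon)(\pi b+\sqrt{1-\pi}\,a)-o(a)$. The remaining terms subtract at most $2\sqrt\epsilon\,(a+b)$. Let $\epsilon\to0$ and optimize over $\pi$. ∎

### 5.3 Lower bounds for oblivious losses

Let $I$ be uniform, and use blocks as above, of lengths $m_j=O_n(1)$. In block $j$, each arm's gain is an independent sign held constant throughout the block. The sign has deterministic mean $\Delta_j=O_n(n^{-1/2})$ for arm $I$ and mean zero for the other arms. Put
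$$J_j=\frac12\sum_{l\le j}\Delta_l^2,\qquad B_j=\frac1{2k}\sum_{l\le j}m_l\Delta_l^2.$$

**Lemma 6.** *Fix $\eta>0$ and suppose that $J_j=O(K)$ throughout. If round $t$ lies in block $j+1$, and $0\le l\le j$ satisfies $J_j-J_l\le(1-\eta)K$, then $\mathbb P(A_t=I)\le B_l+o(1)$, uniformly in $t$ and $l$.*

**Proof of Theorem 4.** The upper bounds follow from Theorems 1 and 2. For the lower bounds, a round of block $j$ contributes $\frac12\Delta_j\mathbb P(A_t\ne I)$ to the regret. We apply Lemma 6 and let $\eta\to0$.

*Uniform delays.* Take $m_j=d+1$ and $\Delta_j=G\sqrt{k/n}$, where $G^2=4\beta^2+1$. At time $\tau n$ we have, asymptotically, $J=\tau KG^2/(4\beta^2)$ and $B=\tau G^2/2$. Going back by a time $4\beta^2/G^2=1-G^{-2}$, or to the start, we get in the limit
$$\mathbb P(A_{\tau n}=I)\le\tfrac12G^2\,(\tau-1+G^{-2})^+.$$
The right side integrates to $1/(4G^2)$ over $[0,1]$. So the regret is asymptotically at least
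$$\frac a2\Big(G-\frac1{4G}\Big)\ge\frac a2\sqrt{G^2-\tfrac12}=a\sqrt{\beta^2+\tfrac18}.$$

*Arbitrary delays.* Fix $\alpha\in(0,1)$ and use two phases, whose total delay is at most $D$.

In the first $n-n/k$ rounds, use batches of length $\lfloor2\alpha d\rfloor$ and $\Delta=\frac13\sqrt{k/n}$. This phase ends with $B\le1/18$ and $J=(s+o(1))K$, where $s=1/(36\alpha\beta^2)$.

In the last $n/k$ rounds, use batches of length $m=\lfloor2(1-\alpha)dk\rfloor$ and $\Delta=\sqrt{2kmK/n}$. This adds $K+o_n(1)$ to $J$. The biases in this phase sum, over its rounds, to $(2+o(1))\sqrt{1-\alpha}\,b$.

Choose $l$ to be $j$ or the last block of the first phase, whichever is earlier. In the limit this gives $\mathbb P(A_t=I)\le1/18$ in both phases. During the first $(1-s)^+$ fraction of the second phase, the choice $l=0$ gives probability zero in the limit. So the regret divided by $a$ is asymptotically at least
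$$\frac{17}{108}+\beta\sqrt{1-\alpha}\Big(1-\frac{\min\{s,1\}}{18}\Big)\ \ge\ \beta+\frac{17}{108}-\alpha\beta-\frac1{648\,\alpha\beta}.$$
If $\beta>1/25$, choose $\alpha\beta=1/25$, and the right side exceeds $\beta+1/13$. If $\beta\le1/25$, the term $17/108$ alone exceeds $\beta+1/13$. ∎

## 6 Discussion

The expression $\sqrt{kn}+\sqrt{D\log k}$ is the exact leading term when the adversary may adapt the losses and place the delays. The total delay alone does not determine that term. For $D\log k=kn/4$, the same budget adds nothing if it is spent early and adds fifty percent if it is spent late.

Three questions remain. First, we have not found the exact values for oblivious losses, and we do not know whether the factor $\log\beta$ is needed there. Second, we assume that no single delay exceeds $n^{1/100}$, so we do not cover the very long delays that motivate skipping. Third, we expect that every distribution of the delay over time has its own law, given by a boundary value problem of which Theorems 1–3 are solvable cases. We have not proved this.

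## 7 Supplementary material

### 7.1 Properties of $\Gamma$

**Proof of Lemma 1.** Let $\psi(w)=\sqrt{w^2-1-2\log w}$. The bounds $1-1/y<\log y<y-1$ give
$$w-1<\psi(w)<w-1/w\qquad(w>1).$$
Write (1) as $b/a=F(\Gamma/a)$. Inserting the two bounds on $\psi$ into the integral gives $u-1<F(u)<\sqrt{u^2-1}$. Also $(\log F)'=1/\psi>0$. So $F$ is a smooth increasing bijection from $(1,\infty)$ to $(0,\infty)$. This proves the first assertions and part 1.

For part 2, let $u(s)=F^{-1}(ce^{s/2}/2)$. Then $u'=\psi(u)/2$, and hence $u''=(u-1/u)/4$. Since $\varphi(x)=2\sqrt x\,u(\log x)$,
$$\varphi''=2x^{-3/2}\Big(u''-\frac u4\Big)=-\frac{x^{-3/2}}{2u}=-\frac1{x\varphi}.$$

For part 3, as $w\to\infty$ we have $1/\psi-1/w\sim\log(w)/w^3$. Therefore $u-F(u)\sim\log(u)/(2u)$. As $w\downarrow1$, the difference $1/\psi-1/(\sqrt2(w-1))$ stays bounded. Therefore $\log F(u)-\log(u-1)/\sqrt2$ has a finite limit. ∎

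### 7.2 Lemmas for the upper bounds

**Proof of Lemma 2.** *Stability.* Let $\Phi(\tau,z)=\max_x\{\langle x,z\rangle+\sum_if(\tau,x_i)\}$. The maximizer $x$ is interior, $\nabla_z\Phi=x$, and $\partial_\tau\Phi=\sum_if_\tau(\tau,x_i)$. Differentiating the optimality conditions gives
$$\mathrm dx=H(\mathrm dz+f_{\tau x}\,\mathrm d\tau).$$
By regularity, $h_i=O_n(x_i^{3/2})$ and $\|h\|_1$ is bounded below. Hence
$$|\mathrm d\log x_i|=O_n\big(|\mathrm d\tau|+\max_j\sqrt{x_j}\,|\mathrm dz_j|\big).$$
Call the expression in parentheses, evaluated at the starting point, the *size* of a move. A linear move of small size $\delta$ changes every $x_i$ and $h_i$ by a factor $1+O_n(\delta)$.

For large $n$ we have $p_{s,j}\ge\max\{x_{s,j}/2,\gamma\}$. So $\hat g_s/\sqrt n$ has size at most $\sqrt2\,n^{-1/6}$ at $x_s$.

Put $t'=\max\{t_0,t-W\}$, and assume inductively that $x_t\le2x_s$ for all $s\in[t',t]$. Both $Z_{t+1}-Z_t$ and $V_t:=S_t-Z_t=\sum_s\omega_{t,s}\hat g_s$ are combinations of these $\hat g_s$ with bounded coefficients. After division by $\sqrt n$ they have size $O_n(\delta)$ at $x_t$, where $\delta=Wn^{-1/6}$. So one round changes $\log x$ and $\log h$ by $O_n(\delta)$. Since $W\delta\to0$, the induction closes and the first claim follows.

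*Expansion.* Let $\|y\|_t^2=\sum_ih_{t,i}y_i^2$. At any point reached from $(\tau_t,Z_t/\sqrt n)$ by a move of size $O_n(\delta)$, the Hessian $H$ satisfies
$$|y^\top(H-H_t)y'|=O_n(\delta)\,\|y\|_t\|y'\|_t,$$
and $\partial_\tau\Phi$ changes by $O_n(\delta)$. Also, for $s\in[t',t]$,
$$\mathbb E\|\hat g_s\|_t^2\le2\,\mathbb E\sum_i h_{s,i}/p_{s,i}=O_n(1).$$
Now integrate the gradient from $S_t$ to $S_{t+1}$, expanding it around $Z_t$, and then advance the clock. This gives
$$\Psi_{t+1}-\Psi_t=\langle x_t,\hat g_t\rangle+\frac1{\sqrt n}\Big(\mathsf A_t+\tfrac12\hat g_t^\top H_t\hat g_t+\hat g_t^\top H_tV_t+\mathrm{err}_t\Big),\qquad\mathbb E|\mathrm{err}_t|=O_n(W\delta).$$

*Expectations.* Let $\mathcal F_t$ contain everything determined before $A_t$ is drawn, including $g_t$. Then $\mathbb E[\hat g_t\mid\mathcal F_t]=g_t$. The linear term has mean at most $\mathbb Eg_{t,A_t}+2k\gamma$. The quadratic term has mean at most $\mathbb E\mathsf B_t+o_n(1)$. The cross term has mean
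$$\mathbb E\mathsf C_t+\mathbb E\,g_t^\top H_tN,\qquad N=\sum_s\omega_{t,s}(\hat g_s-g_s).$$
The summands of $N$ are martingale differences. By stability,
$$\mathbb E[N_i^2\mid\mathcal F_{t'}]\le(1+o_n(1))\,\|\omega_{t,\cdot}\|_2^2/x_{t',i}.$$
Also
$$|g_t^\top H_tN|\le2\sum_ih_{t,i}|N_i|\le(2+o_n(1))\,C_f\sum_ix_{t',i}^{3/2}|N_i|.$$
Together these give $\mathbb E\,g_t^\top H_tN\le3C_f\|\omega_{t,\cdot}\|_2$ for large $n$. Summing over $t$ completes the proof. ∎

**Proof of Lemma 3.** An epoch has $L=O_n(1)$ rounds. By Lemma 2, we may replace $H_t$ and $h_t$ within it by their initial values $H$ and $h$, at a cost of $o_n(1)$ per round.

Let $Y_j$ be the sum of the $g_t$ over block $j$. Let $X_l$ be their sum over color $l$ within the epoch, and put $X=\sum_lX_l$. Write $\|y\|_H^2=y^\top Hy$. Summing over pairs within the epoch,
$$2\sum_{s<t}\omega_{t,s}g_t^\top Hg_s+\sum_t\|g_t\|_H^2=\|X\|_H^2-(M+1)\sum_l\|X_l\|_H^2+(M+1)\sum_j\|Y_j\|_H^2.$$
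The first two terms on the right have a nonpositive sum, by Cauchy–Schwarz. The third is at most $(1+\epsilon)d'L\|h\|_1$.

At most $d'^2\le\epsilon d'L$ pairs with nonzero weight reach into the previous epoch, and each contributes at most $\|h\|_1$. An incomplete final epoch contributes $O_n(1)$. Adding these bounds proves the lemma. ∎

### 7.3 Lemmas for the lower bounds

**Proof of Lemma 4.** We may describe the learner by the conditional law of each action given its past actions and received feedback. Condition on the history that defines $q$ at the start of a block. The actions in the block are then independent of $I$ and of the block's gains.

Let $\bar x_i$ be the expected fraction of these actions that equal $i$. The adversary can compute $\bar x$ from the learner's strategy. Evaluate $\rho_i,v_i,\kappa_i$ at $(\tau,q_i)$ and set
$$\mu_i=n^{-1/4}\operatorname{sign}(q_i-\bar x_i),\qquad\Delta_i=\frac{2\rho_i}{q_i\sqrt n}.$$
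Since $f_i\in C^2$ vanishes at $x=0$, we have $\rho_i=O_n(q_i)$ and $\Delta_i=O_n(n^{-1/2})$.

The adversary draws independent signs $\zeta_i$ with means $\mu_i+\Delta_i\mathbb I\{I=i\}$ and uses them as the gains throughout the block. The conditional regret in the block, measured in gains, is
$$m\,n^{-1/4}\|q-\bar x\|_1+m\sum_iq_i\Delta_i(1-\bar x_i).\tag{9}$$

Let $\theta_i=\mathbb I\{i\text{ is pulled in the block}\}\,\Delta_i\zeta_i/(1+\mu_i\zeta_i)$ and $\bar\theta=\sum_iq_i\theta_i$. By Bayes' rule, the new posterior $q'$ satisfies
$$q_i'-q_i=q_i\,\frac{\theta_i-\bar\theta}{1+\bar\theta}=O_n(n^{-1/2}).$$
This increment has mean zero.

Given $I$ and the actions, the $\theta_i$ are independent with means $o_n(n^{-1/2})$. So $\mathbb E\theta_i\theta_j=o_n(1/n)$ for $i\ne j$. Arm $i$ is pulled with probability at most $\min\{1,m\bar x_i\}\le m/\kappa_i+m|q_i-\bar x_i|$. Consequently,
$$\mathbb E(q_i'-q_i)^2\le\frac{4m}n\Big(\frac{\rho_i^2}{\kappa_i}+q_i^2\sum_j\frac{\rho_j^2}{\kappa_j}\Big)+O_n\Big(\frac{\|q-\bar x\|_1}n\Big)+o_n(1/n).$$

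Apply Taylor's theorem to $U$, using $\partial_\tau f_i\ge-\rho_i$ and $\sum_iv_iq_i^2\le\Lambda$. The sum of (9) and the expected increase of $U$ is at least
$$\big(mn^{-1/4}-O_n(n^{-1/2})\big)\|q-\bar x\|_1+\frac m{\sqrt n}\sum_i\rho_i\Big(1-2q_i-\frac{2\rho_i(v_i+\Lambda)}{\kappa_i}\Big)-o_n(n^{-1/2}).$$
The first term is nonnegative for large $n$, and the second is nonnegative by (5). The errors are uniform over learners and histories, so we may sum over the blocks. ∎

**Proof of Lemma 5.** Choose continuous functions $0\le w_j\le|\varphi_j''|$ and numbers $\delta_j$ as follows.

| | $w_j=-\varphi_j''$ on | $w_j=0$ outside | $\delta_j$ |
|---|---|---|---|
| $j=0,1$ | $[1/(Kk),\,K/k]$ | $[1/(2Kk),\,2K/k]$ | $K^2/k$ |
| $j=2$ | $[2K^2/k,\,K^{-4}]$ | $[K^2/k,\,2K^{-4}]$ | $K^{-3}$ |

Define
$$\chi_j(x)=\int\Big(\min\{x,z\}-\frac{xz}{\delta_j}\Big)w_j(z)\,dz.$$
Then $\chi_j''=-w_j$ and $\chi_j(0)=\chi_j(\delta_j)=0$. By concavity, $\chi_j\le0$ beyond $\delta_j$. The difference $\varphi_j-\chi_j$ is concave and nonnegative at $0$ and $1$, so $\chi_j\le\varphi_j$. The bound on $x|\chi_j''|$ follows from $|\varphi_1''|\le|\varphi_0''|=x^{-3/2}/2$ and $x|\varphi_2''|\le c$.

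For $j\in\{0,1\}$, the function $\varphi_j$ is concave on $(0,\infty)$ and satisfies $0\le\varphi_j\le2\sqrt x$. Hence $\varphi_j(x)=\int_0^\infty\min\{x,z\}|\varphi_j''(z)|\,dz$. It follows that
$$\varphi_j(x)-\chi_j(x)\le\frac1{\sqrt{Kk}}+x\sqrt{\frac kK}+\frac x{\delta_j}\sqrt{\frac{2K}k},$$
which is $o(k^{-1/2})$ for $x=\Theta(1/k)$.

On $[0,K^2/k]$, the function $\chi_2$ is linear with slope $\int(1-z/\delta_2)w_2(z)\,dz$. This slope lies between
$$(1-2/K)\big(\varphi_2'(2K^2/k)-\varphi_2'(K^{-4})\big)\qquad\text{and}\qquad\varphi_2'(K^2/k).$$
Since $\varphi_2'=cK^{-1/2}\big(\sqrt\lambda-1/(2\sqrt\lambda)\big)$, the slope is $(1-o(1))c$ and at most $c$. Concavity then gives $\chi_2\le cx$. ∎

**Proof of Lemma 6.** Let $\mathbb P_i$ be the law given $I=i$, and let $\mathbb P_0$ be the law under which all signs are fair. Let $y_{j,i}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the actions and the learner's gains in the first $j$ blocks. A block with bias $\Delta$ multiplies this ratio by $1+\Delta\zeta_i$ if arm $i$ is pulled, and leaves it unchanged otherwise.

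*The first $l$ blocks.* Let $E_i=\{y_{l,i}>k^{\eta/3}\}$. By Markov's inequality, $\mathbb P_0(E_i)\le k^{-\eta/3}$. A block of length $m$ touches at most $m$ arms. So, by the chain rule, the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ of the first $l$ blocks have average over $i$ at most $B_l+o_n(1)$.

For Bernoulli laws, $\mathrm{kl}(p_0,p)\ge p-p_0-\mathrm{Ent}(p_0)$, where $\mathrm{Ent}$ is the binary entropy. Data processing therefore gives
$$\frac1k\sum_i\mathbb P_i(E_i)\le B_l+o(1).$$

*Blocks $l+1$ to $j$.* Under $\mathbb P_i$, each increment of $\log y_{\cdot,i}$ has conditional mean at most $(1+o_n(1))\Delta^2/2$ and conditional variance at most $(1+o_n(1))\Delta^2$. The total variance is $O(K)$. By Chebyshev's inequality, $y_{j,i}/y_{l,i}\le k^{1-2\eta/3}$ with probability $1-o(1)$.

*Conclusion.* Outside these two exceptional events, $y_{j,i}\le k^{1-\eta/3}$. Given the first $j$ blocks, $A_t$ has the same law under $\mathbb P_i$ and $\mathbb P_0$. Therefore
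$$\frac1k\sum_i\mathbb P_i\big(A_t=i,\ y_{j,i}\le k^{1-\eta/3}\big)\le k^{-\eta/3}\sum_i\mathbb P_0(A_t=i)=k^{-\eta/3}.$$
Adding the three probabilities proves the lemma. ∎
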